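\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{A.\hspace{-0.7mm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Worst-Case Bit Complexity of Decentralized Multi-Task\\ Convex Optimization, up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
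\maketitle

\begin{abstract}
We study a network in which every node has a private stochastic convex cost in a $d$-dimensional variable of its own, and adjacent variables are tied by convex constraints. We ask how many bits must be exchanged in total to make suboptimality plus total constraint violation at most $\eps$ per edge. Costs and constraints are $1$-Lipschitz on a convex subset of the unit ball, the graph is known, and local computation is free. For every connected graph with $m$ edges and diameter $D$, we give a protocol that uses $\tO(d/\eps^2)$ samples per node and
\[
\tO\big(m\cdot\min\{\,d^2D,\ d^{3/2}/\sqrt{\eps},\ d/\eps\,\}\big)
\]
bits. The functions need not be smooth or have a short description. We prove that this bound is optimal up to logarithmic factors for all randomized protocols, in the worst case over graphs, provided that $d\ge8$ and that $D$ and $1/\eps$ exceed a fixed power of $\log(d/\eps)$. In fixed dimension the average link therefore carries $\tO(\eps^{-1/2})$ bits, although $\Omega(1/\eps)$ rounds can be necessary. With two-point bandit feedback, $\tO(md^2/\sqrt\eps)$ bits and $\tO(md^7/\eps^2)$ queries suffice in total. The main tool is a cutting-plane model in which every message lowers the energy of an accelerated method, so that an arbitrary convex function is transmitted at an amortized price of $\tO(d^2)$ bits for the entire run.
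\end{abstract}

\section{Introduction}
In multi-task optimization over a network, each agent learns its own parameter, and neighbors are coupled by constraints such as a bound on the distance between their parameters. Koppel, Sadler and Ribeiro \cite{KSR17} solved such problems by a stochastic saddle-point method. Cao and Ba\c{s}ar \cite{CB20} quantized its messages, at the price of an error floor. Singh, Cao, Diggavi and Ba\c{s}ar \cite{SCDB21} removed the floor by error compensation. With finitely many bits per iteration, and under either sample or two-point bandit feedback, they obtain suboptimality $O(T^{-1/2})$ and constraint violation $O(T^{-1/4})$ after $T$ iterations. Their scheme still sends $T$ messages over every link, which is of order $\eps^{-2}$ for suboptimality $\eps$. This leaves the question that motivates compression in the first place: how many bits does the problem require?

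Two families of methods give better upper bounds. Accelerated and primal--dual methods that do substantial local work between messages need $O(1/\eps)$ exchanges of vectors \cite{N05,LLZ20,SBBLM19}. In the present setting this approach costs $\tO(d/\eps)$ bits per edge. Cutting-plane methods, whose use for saving communication goes back to Tsitsiklis and Luo \cite{TL87}, depend only logarithmically on $\eps$. Dong et al.\ \cite{DJLPY22} and Ghadiri et al.\ \cite{GLPSWY24} showed that a sum of convex functions of $d$ variables each can be minimized with $\tO(d)$ oracle calls, or $\tO(d^2)$ bits, per function. On a network these bits must reach a coordinator, which costs $\tO(d^2D)$ per edge for diameter $D$. Thus, on networks of large diameter, neither family improves on the order $1/\eps$. No method that uses every link in every round can do so, since $\Omega(1/\eps)$ rounds are necessary already on a path.

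Lower bounds in decentralized optimization mostly concern rounds or time for restricted classes of algorithms \cite{AS15,SBBLM19,YRKDGK24,T26}. Bounds on bits for arbitrary protocols are known in the two-party, coordinator and blackboard models \cite{TL87,VWW20,GLPSWY24}, where distance plays no role. For message complexity of combinatorial problems on networks, see \cite{DPPPR24}.

\subsection{Contributions}
We determine the worst-case total bit complexity of the problem in the dimension, the accuracy and the diameter simultaneously, up to logarithmic factors. Throughout, costs and constraints are convex and Lipschitz on a bounded set, and $\eps$ bounds suboptimality plus total violation, divided by the number of edges.
\begin{itemize}
\item {\it Sample feedback:} On every connected graph, $\tO(\min\{d^2D,\,d^{3/2}/\sqrt\eps,\,d/\eps\})$ bits per edge on average and $\tO(d/\eps^2)$ samples per node suffice (Theorem~\ref{thm:sample}). The middle term is new. It is the smallest of the three when $\eps<1/d$ and $D>1/\sqrt{d\eps}$.
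\item {\it Bandit feedback:} With two function values per sample, $\tO(d^2/\sqrt\eps)$ bits and $\tO(d^7/\eps^2)$ queries per edge on average suffice (Theorem~\ref{thm:bandit}).
\item {\it Lower bound:} All three regimes of Theorem~\ref{thm:sample} are optimal on suitable graphs of degree at most six, for all randomized protocols. This holds when $d\ge8$ and both $D$ and $1/\eps$ exceed a fixed power of $\log(d/\eps)$ (Theorem~\ref{thm:lower}).
\end{itemize}

The protocol divides the graph into clusters of radius $r$ and runs $\tO(1/(\eps r))$ accelerated iterations among the cluster leaders. If the costs had short descriptions, they could simply be sent to the leaders. A general convex Lipschitz function, however, takes order $\eps^{-d/2}$ bits to describe to accuracy $\eps$ \cite{B76}. Running a cutting-plane method inside each cluster at each iteration is no remedy, since it cancels the gain from clustering. Our main technical step is to amortize the cuts over \emph{all} iterations. Each leader keeps cone-shaped models of its members' functions, and every message lowers the model at the current point. The accelerated method is arranged so that these decreases are subtracted from its mechanical energy, and the initial energy then bounds the number of messages.

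Several ingredients are borrowed. Volumetric accounting of cuts for decomposable functions comes from \cite{DJLPY22}, and our potential is a log-Laplace transform as in \cite{BE15}. Smoothing and acceleration follow \cite{N05}, with an inner loop in the spirit of gradient sliding \cite{L16}. The lower bound adapts the density-restoring partitions of \cite{GPW17} and averages over cuts as in \cite{CRR14}. It is guided by work on products of group elements \cite{GV19} and on matrix--vector queries \cite{BHSW20,DEM26}.

The results concern total communication. Links near a leader can carry much more than the average, and we make no claim of efficiency for rounds or local computation.

\subsection{Paper Organization}
Section~\ref{sec:form} defines the problem and the cost of a protocol. Sections~\ref{sec:sample} and~\ref{sec:bandit} give the algorithm, main result and analysis for sample and bandit feedback. Section~\ref{sec:lower} proves the lower bound. Supporting lemmas are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

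\section{Problem Formulation}\label{sec:form}
Let $\mathcal G=([n],\mathcal E)$ be a connected graph with $n\ge2$ nodes, $m$ edges and diameter $D$. Note that $n\le2m$. Node $i$ chooses $x_i\in\cX\subset\R^d$ and has the cost $F_i(x_i)=\E f_i(x_i,\xi_i)$. Each edge $\{i,j\}$ carries one constraint function $g_{ij}$, known to its endpoints. As in \cite{SCDB21}, the problem is
\begin{equation}\label{eq:main}
F^*=\min_{x\in\cX^n}\Big\{F(x):=\sum_{i=1}^nF_i(x_i)\ :\ g_{ij}(x_i,x_j)\le0\ \text{ for all }\{i,j\}\in\mathcal E\Big\},
\end{equation}
and we assume that it is feasible. The data are convex and normalized as in A.\ref{as:X}--A.\ref{as:g} below.

\begin{definition}
For $\eps\in(0,1)$, a point $x\in\cX^n$ is an $\eps$-solution if
\[
P(x):=F(x)+\sum_{\{i,j\}\in\mathcal E}[g_{ij}(x_i,x_j)]^+\le F^*+\eps m .
\]
\end{definition}

A protocol may depend on $\mathcal G$, $\cX$ and $\eps$, and may use shared and private randomness. Local computation is exact and free. In each synchronous round a node may send a nonempty bit string to any of its neighbors, or stay silent. At the end node $i$ outputs $x_i$. A message of $b$ bits sent in round $t$ is charged $b+\log_2t$ bits, and a relayed message is charged at every hop. The \emph{cost} is the sum of all charges. The term $\log_2t$ prevents free signaling through waiting times. For protocols with polynomially many rounds it changes the cost by at most a logarithmic factor. The notation $\tO$ hides absolute constants and fixed powers of $\log(2md/\eps)$.

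We use the two feedback models of \cite{SCDB21}.
\begin{enumerate}
\item[(i)] Sample feedback: node $i$ draws independent samples $\xi_i$ and then knows $f_i(\cdot,\xi_i)$.
\item[(ii)] Bandit feedback: in one query, node $i$ names two points and sees the values of $f_i(\cdot,\xi_i)$ at them, for a fresh hidden sample $\xi_i$. We let the node choose both points.
\end{enumerate}

\paragraph{The round barrier.} Take a path with $m=\lfloor1/(5\eps)\rfloor$ edges, $\cX=[-1,1]$ and $g_{ij}=|x_i-x_j|/2$. Let $F_1(x_1)=-sx_1/4$ for a private sign $s$, and let the other costs vanish. Then $P(x)-F^*\ge(1-sx_n)/4$, so in an $\eps$-solution the sign of $x_n$ is $s$. Success with probability $2/3$ therefore takes at least $m=\Omega(1/\eps)$ rounds.

\section{Bit-optimal decentralized optimization with Sample feedback}\label{sec:sample}

\subsection{Algorithm: Sample Feedback}
Each node draws $T$ samples and replaces $F_i$ by its empirical mean. This turns $P$ into a function $\hP$, and the rest of the protocol is deterministic. The function $\hP$ is a sum of at most $3m$ \emph{terms}, one for each node and edge. Each term is a convex $1$-Lipschitz function $\phi$ on a set $\cZ\in\{\cX,\cX^2\}$ in $\R^q$, where $q\le2d$. It is known to an \emph{owner}, namely the node itself or one endpoint of the edge. We subtract a constant from each term so that it vanishes at a fixed public point.

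The nodes are partitioned into clusters, each with a \emph{leader} within distance $r$ of all its members. An edge between two clusters is a \emph{cut edge}. All terms other than those of cut edges are \emph{internal}. A leader holds the variables of its cluster and a model of each of its internal terms.

\paragraph{The model of a term.} Fix a temperature $\theta\in(0,1)$ and a parameter $\chi\ge1$. In this section $\chi=1$; a larger value is used in Section~\ref{sec:bandit}. Put $\iota=\theta/(10^5\chi^2)$, and let $\cN\subset\cZ$ be a public $\iota$-net of size at most $(5/\iota)^q$. A \emph{report} is a pair $(p,\bar\phi)$, where $p\in\cN$ and $\bar\phi\in[\phi(p),\phi(p)+\iota]$ is a multiple of $\iota/2$.

The owner and the leader share a nonempty set $\cB$ of reports and an \emph{anchor} $a\in\cN$. With $y$ uniform on the unit ball of $\R^q$, define
\[
h_z(y)=\min_{(p,\bar\phi)\in\cB}\big[\bar\phi+\ip{y}{z-p}\big],\qquad V(z)=\theta\log\E_y\,e^{h_z(y)/\theta}.
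\]
Let $\nu$ be the distribution on the unit ball with density proportional to $e^{h_a(y)/\theta}$. Let $\bar y$ and $\Sigma$ be its mean and covariance, and put $\sigma(v)=\|\Sigma^{1/2}v\|$. The model is
\begin{equation}\label{eq:model}
\ell(z)=V(a)+\ip{\bar y}{z-a}+\tfrac1{10}\hat\sigma(z-a),
\end{equation}
where $\hat\sigma$ is a norm with $\sigma/\chi\le\hat\sigma\le\sigma$. Here $\hat\sigma=\sigma$. The last summand acts like dry friction. As $z$ leaves the anchor, $\ell$ rises above $V$, and the difference is released when the anchor is moved.

The model is \emph{stale at $z$} if $\sigma(z-a)\ge\theta/(120\chi)$. The leader can test this without communication. Models are renewed by Algorithm~\ref{alg:refresh}.

\begin{algorithm}[ht]
\caption{Refreshing a model at a point $z$}\label{alg:refresh}
\begin{algorithmic}[1]
\STATE The leader sends the owner a new anchor $a\in\cN$ with $\|a-z\|\le\iota$.
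\STATE If this is the first refresh, the owner sends a report at $a$, which becomes the only element of $\cB$.
\REPEAT
\STATE Both compute $\ell$ from \eqref{eq:model}.
\STATE The owner either sends a report with $\ell(p)>\bar\phi+3\theta$, which is added to $\cB$, or accepts. It may accept only if $\ell\le\phi+5\theta$ on $\cZ$.
\UNTIL{the owner accepts}
\end{algorithmic}
\end{algorithm}

An owner who knows $\phi$ always has a legal reply. Indeed, $\ell$ is $2$-Lipschitz, so if no report qualifies then $\ell\le\phi+3\theta+4\iota$ on $\cZ$. We call each execution of line 5 an \emph{exchange}. Including lines 1 and 2, an exchange takes $O(d\log(1/\iota))$ bits.

\paragraph{One stage.} A stage starts from a point $x^{(0)}\in\cX^n$ with $\hP(x^{(0)})-\min\hP\le\Gamma$ and halves this bound. Let $m_c$ be the number of cut edges, or $1$ if there are none, and let $c_i$ be the number of cut edges at node $i$. Set
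\[
\mu=\frac{\Gamma}{8m_c},\qquad \omega_i=\frac{c_i+m_c/n}{\mu},\qquad \frac1\tau=\Big\lceil32+\frac{4m_c}\Gamma\Big\rceil,\qquad I=\frac{32}\tau,\qquad\zeta=\frac\Gamma{8I}.
\]
Let $\theta$ be the largest of $\frac12,\frac14,\dots$ that satisfies
\begin{equation}\label{eq:theta}
\theta\big(2d\log(1/\theta)+11\big)\le\Gamma/(48m).
\end{equation}
Write $\ip{x}{x'}_\omega=\sum_i\omega_i\ip{x_i}{x_i'}$, with norm $\|\cdot\|_\omega$. For a cut edge $e$, extend its term to a convex $1$-Lipschitz function $\phi_e$ on $\R^{2d}$, and let $S_e(z)=\min_{z'}[\phi_e(z')+\|z-z'\|^2/(2\mu)]$. Let $S(x)$ be the sum of $S_e(x_i,x_j)$ over the cut edges, and let $L(x)$ be the sum of the current models of all internal terms.

\begin{algorithm}[ht]
\caption{One stage}\label{alg:stage}
{\bf Initialize:} $v^{(0)}=0$. Discard all old models and perform a first refresh of every internal term at $x^{(0)}$.
\begin{algorithmic}[1]
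\FOR{$t=0$ \textbf{to} $I-1$}
\STATE Let $u=x^{(t)}+v^{(t)}$. The leaders exchange rounded vectors with the owners of the cut edges, and obtain $s$ with $|\ip{s-\nabla S(u)}{x-x'}|\le\zeta$ for all $x,x'\in\cX^n$.
\STATE $z^0=x^{(t)}$
\FOR{$k=0$ \textbf{to} $M-1$}
\STATE $z^{k+1}=\arg\min_{z\in\cX^n}\ L(z)+\ip sz+\frac M2\|z-z^k-v^{(t)}/M\|_\omega^2$
\STATE Refresh every model that is stale at $z^{k+1}$.
\ENDFOR
\STATE $x^{(t+1)}=z^M$ and $v^{(t+1)}=(1-\tau)(x^{(t+1)}-x^{(t)})$
\ENDFOR
\end{algorithmic}
{\bf Output:} $\frac1I\sum_{t<I}x^{(t)}$.
\end{algorithm}

Line 5 of Algorithm~\ref{alg:stage} separates over clusters and needs no communication. Since $L$ is Lipschitz and $s,v^{(t)}$ are bounded, $M\|z^{k+1}-z^k\|$ is bounded in terms of public parameters. We fix $M$ so large that always $\|z^{k+1}-z^k\|\le\theta/(120\chi)$.

The full protocol starts at a public point, where the gap is at most $2n+3m\le7m$. It runs stages with $\Gamma=7m,7m/2,\dots$ as long as $\Gamma>\eps m/4$. Each leader then sends its members their variables, rounded to an $(\eps/16)$-net of $\cX$.

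\subsection{Main Result: Sample Feedback}
\begin{assumption}\label{as:X}
The set $\cX$ is a nonempty closed convex subset of the Euclidean unit ball.
\end{assumption}
\begin{assumption}\label{as:f}
For all $i$ and $\xi_i$, the function $f_i(\cdot,\xi_i)$ is convex and $1$-Lipschitz on $\R^d$, and $F_i$ is finite.
\end{assumption}
\begin{assumption}\label{as:g}
Each $g_{ij}$ is jointly convex and $1$-Lipschitz on $\cX^2$.
\end{assumption}
Up to scaling these are the assumptions of \cite{SCDB21}, except that A.\ref{as:f} asks for a Lipschitz bound on every sample, where they bound a second moment on $\cX$.

\begin{theorem}\label{thm:sample}
Under A.\ref{as:X}--A.\ref{as:g}, on every connected graph and with suitable clusters, the protocol above returns an $\eps$-solution with probability at least $0.99$. It uses $T=\tO(d/\eps^2)$ samples per node and has cost
\[
\tO\Big(m\cdot\min\Big\{d^2D,\ \frac{d^{3/2}}{\sqrt\eps},\ \frac d\eps\Big\}\Big).
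\]
\end{theorem}

For fixed $d$, the rate $\tO(T^{-1/2})$ is thus reached with $\tO(T^{1/4})$ bits per edge.

Suboptimality and violation can also be bounded separately. For $\Lambda\ge1$, apply the theorem to the costs $F_i/\Lambda$ with accuracy $\eps/\Lambda$. The sampling error scales in the same way, so $T$ need not change, and we obtain $F(x)+\Lambda\sum[g_{ij}]^+\le F^*+\eps m$. If \eqref{eq:main} has Lagrange multipliers bounded by $\Lambda-1$, then $F(x)+(\Lambda-1)\sum[g_{ij}]^+\ge F^*$, and both errors are at most $\eps m$. With no assumption on multipliers, take $\Lambda=\eps^{-1/2}$ and use $F^*-F(x)\le4m$. This gives suboptimality $\eps m$ and total violation $5\sqrt\eps\,m$, the pair of orders in \cite{SCDB21}, with $\tO(d^{3/2}\eps^{-3/4})$ bits per edge.

\subsection{Convergence analysis}
\subsubsection{Preliminaries}
\begin{fact}[Ball growing, cf.\ \cite{A85}]\label{fact:cluster}
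For every integer $r\ge0$ there is a partition into clusters of radius at most $r$ with $O(m\log(2m)/(r+1))$ cut edges.
\end{fact}

\begin{fact}[{\cite[Lemmas 5.4, 5.5 and 5.7]{LV07}}]\label{fact:lc}
A real log-concave random variable $Y$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\Pr(Y\ge0)\ge1/e$ and $\Pr(|Y|>t)\le e^{1-t}$.
\end{fact}

Put $\kappa=\theta/(3000\chi^2)$. The first lemma says that a model is nearly a global minorant, that it is nearly exact at the current point, and that each exchange lowers it there by $\kappa$.

\begin{lemma}\label{lem:model}
Let $z^0,z^1,\ldots\in\cZ$ be chosen adaptively with $\|z^{k+1}-z^k\|\le\theta/(120\chi)$. Perform a first refresh at $z^0$, and a refresh at each later $z^k$ at which the model is stale. Let $\ell^k$ be the model after $z^k$ is processed, and let $N^k$ be the number of exchanges made at $z^k$. Every refresh terminates, and:
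\begin{enumerate}
\item[(i)] $\ell^k\le\phi+5\theta$ on $\cZ$;
\item[(ii)] $\ell^k(z^k)\ge\phi(z^k)-\theta(2d\log(1/\theta)+6)$;
\item[(iii)] $\ell^0(z^0)+\kappa N^0\le\phi(z^0)+\theta$, and $\ell^{k+1}(z^{k+1})+\kappa N^{k+1}\le\ell^k(z^{k+1})$.
\end{enumerate}
\end{lemma}

The second lemma says that the inner loop behaves like one proximal step, although the models change during it. Let $x^*$ minimize $\hP$ over $\cX^n$, and let $L^*$ be $15m\theta$ plus the sum of the internal terms at $x^*$. Let $L_t$ be the value of $L$ at $x^{(t)}$ when that point is reached, and let $N_t$ be the number of exchanges in iteration $t$. Put
\[
\Delta_t=x^{(t+1)}-x^{(t)},\qquad b_t=v^{(t)}+\tau(x^{(t)}-x^*).
\]

\begin{lemma}\label{lem:inner}
In iteration $t$ of Algorithm~\ref{alg:stage},
\begin{align}
L_{t+1}-L_t+\ip s{\Delta_t}+\kappa N_t&\le\ip{v^{(t)}-\Delta_t}{\Delta_t}_\omega,\label{eq:in1}\\
L_{t+1}-(1-\tau)L_t-\tau L^*+\ip s{x^{(t+1)}-(1-\tau)x^{(t)}-\tau x^*}&\le\ip{v^{(t)}-\Delta_t}{b_{t+1}}_\omega+\tfrac{\tau^2}2\|\Delta_t\|_\omega^2.\label{eq:in2}
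\end{align}
\end{lemma}
Fact~\ref{fact:cluster} and both lemmas are proved in Appendix~\ref{app:upper}.

\subsubsection{Proof of Theorem \ref{thm:sample}}
We analyze one stage, keeping $\chi$ general. The Moreau envelope $S_e$ is convex, has a $(1/\mu)$-Lipschitz gradient of norm at most $1$, and satisfies $\phi_e-\mu/2\le S_e\le\phi_e$. Since $\omega_i\ge c_i/\mu$, the function $S$ is $1$-smooth in $\|\cdot\|_\omega$. Also $x^{(t+1)}-u=\Delta_t-v^{(t)}$. Hence, for all $x\in\cX^n$,
\begin{equation}\label{eq:smooth}
S(x^{(t+1)})-S(x)\le\ip s{x^{(t+1)}-x}+\tfrac12\|\Delta_t-v^{(t)}\|_\omega^2+\zeta .
\end{equation}
Define $e_t=L_t+S(x^{(t)})-\hP(x^*)-15m\theta$. By Lemma~\ref{lem:model}(ii), \eqref{eq:theta} and $m_c\mu/2=\Gamma/16$,
\begin{equation}\label{eq:elow}
e_t\ge\hP(x^{(t)})-\hP(x^*)-\Gamma/8\ge-\Gamma/8 .
\end{equation}
If the initialization makes $N_{\rm init}$ exchanges, then Lemma~\ref{lem:model}(iii) gives $e_0+\kappa N_{\rm init}\le\Gamma$.

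\paragraph{Energy.} Add \eqref{eq:in1} to \eqref{eq:smooth} with $x=x^{(t)}$:
\[
e_{t+1}+\tfrac12\|\Delta_t\|_\omega^2+\kappa N_t\le e_t+\tfrac12\|v^{(t)}\|_\omega^2+\zeta .
\]
We have $v^{(0)}=0$ and $\|v^{(t)}\|_\omega\le\|\Delta_{t-1}\|_\omega$. Summing, and using \eqref{eq:elow} and $I\zeta=\Gamma/8$, we find for every $t<I$ that
\begin{equation}\label{eq:energy}
\tfrac12\|\Delta_t\|_\omega^2+\kappa\,(N_{\rm init}+N_0+\dots+N_t)\le2\Gamma .
\end{equation}
By the choice of $\theta$ we have $\Gamma/\theta=\tO(md)$. So the stage makes at most $2\Gamma/\kappa=\tO(md\chi^2)$ exchanges, however many iterations it runs.

\paragraph{Convergence.} Add to \eqref{eq:in2} the inequality \eqref{eq:smooth} at $x^{(t)}$ with weight $1-\tau$, and at $x^*$ with weight $\tau$. Note that $L^*+S(x^*)\le\hP(x^*)+15m\theta$ and $b_{t+1}-b_t=\Delta_t-v^{(t)}$. Together with \eqref{eq:energy}, this gives
\[
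e_{t+1}-(1-\tau)e_t\le\tfrac12\|b_t\|_\omega^2-\tfrac12\|b_{t+1}\|_\omega^2+2\tau^2\Gamma+\zeta .
\]
Next, $\|x^{(0)}-x^*\|_\omega^2\le4\sum_i\omega_i\le96m_c^2/\Gamma$ and $\tau\le\Gamma/(4m_c)$, so $\frac12\|b_0\|_\omega^2\le3\Gamma$. Also $e_0-e_I\le9\Gamma/8$. Sum over $t<I$ and divide by $\tau I=32$:
\[
\frac1I\sum_{t<I}e_t\le\frac{9\Gamma/8+3\Gamma+\Gamma/8}{32}+2\tau\Gamma\le\frac\Gamma4 .
\]
By \eqref{eq:elow} and convexity, the output of the stage has gap at most $\Gamma/2$.

After the last stage the gap is at most $\eps m/4$, and the final rounding adds at most $\eps m/4$. Fix $x^\circ\in\cX$. By Hoeffding's inequality on a net of $\cX$, with $T=O(\eps^{-2}(d\log(2/\eps)+\log n))$ and probability $0.99$, every difference $F_i(x)-F_i(x^\circ)$ is within $\eps/8$ of its empirical version. The output then satisfies
\[
P(x)-\min P\le\eps m/2+n\eps/4\le\eps m .
\]
Since $\min P\le F^*$, it is an $\eps$-solution.

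\paragraph{Cost.} There are $O(\log(2/\eps))$ stages. All precisions are inverse polynomial in $md/\eps$, so each message has $\tO(d)$ bits, including its routing header. A node acts as soon as it has received what it needs. The number of rounds is therefore at most the number of one-hop messages, and the time charges are logarithmic.

An exchange travels $O(r)$ hops, and so does each final variable. Take the partition of Fact~\ref{fact:cluster}. Line 2 of Algorithm~\ref{alg:stage} sends $O(1)$ messages over $O(r+1)$ hops for each cut edge, at a total cost of $\tO(md)$. If there are cut edges, this happens $I=\tO(1+1/(\eps(r+1)))$ times per stage. The cost is thus
\begin{equation}\label{eq:cost}
\tO\Big(m\Big(rd^2\chi^2+d+\frac d{\eps(r+1)}\Big)\Big).
\end{equation}
Now let $\chi=1$. The choice $r=\lfloor1/\sqrt{d\eps}\rfloor$ gives $\tO(md^{3/2}/\sqrt\eps)$, and $r=0$ gives $\tO(md/\eps)$. A single cluster has radius at most $D$ and no cut edges, which gives $\tO(md^2D)$. \hfill$\square$

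\section{Decentralized optimization with Bandit feedback}\label{sec:bandit}
\subsection{Algorithm: Bandit Feedback}
We now run the protocol on $P$ itself, with no empirical means. A node no longer knows its term, so it must produce its replies in Algorithm~\ref{alg:refresh} from queries. We take
\[
\hat\sigma(v)=\|\Sigma^{1/2}v\|_\infty,\qquad\chi=\sqrt{2d}.
\]
The model of a node term $\phi$ is then a maximum of $2d$ affine functions $\ell_j$. For each $j$, the node runs a two-point method several times on the convex function $\phi-\ell_j$. It rounds the outputs to $\cN$ and prepares a report at each of these candidates. It sends a report with $\ell(p)>\bar\phi+3\theta$ if it has one, and accepts otherwise. Edge terms are known exactly and are handled as before.

\subsection{Main Result: Bandit Feedback}
\begin{theorem}\label{thm:bandit}
Under A.\ref{as:X}--A.\ref{as:g}, on every connected graph and with suitable clusters, this protocol returns an $\eps$-solution with probability at least $0.99$. It makes $\tO(md^7/\eps^2)$ two-point queries in total and has cost $\tO(m\cdot\min\{d^3D,\ d^2/\sqrt\eps,\ d/\eps\})$.
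\end{theorem}
For fixed $d$ the cost has the same order as in Theorem~\ref{thm:sample}. We do not claim that the powers of $d$ in Theorem~\ref{thm:bandit} are optimal.

\subsection{Convergence analysis}
\subsubsection{Preliminaries}
\begin{fact}[\cite{S17}]\label{fact:shamir}
Let $\psi(\cdot,\xi)$ be convex and $O(1)$-Lipschitz on $\R^d$, and let $\cX$ satisfy A.\ref{as:X}. Then $O(d/\theta^2)$ two-point queries produce a point of $\cX$ whose expected suboptimality for $\E\psi(\cdot,\xi)$ is at most $\theta/2$.
\end{fact}

\subsubsection{Proof of Theorem \ref{thm:bandit}}
By Fact~\ref{fact:shamir} and Markov's inequality, $O(\log(1/\delta))$ runs include a $\theta$-minimizer of $\phi-\ell_j$ with probability $1-\delta$. After rounding it is a $(\theta+3\iota)$-minimizer.

The value $\phi(p)$ is the mean of $f_i(p,\xi_i)-f_i(x^\circ,\xi_i)\in[-2,2]$, where $x^\circ$ is the point at which $\phi$ vanishes. So $O(\iota^{-2}\log(1/\delta))$ queries estimate it within $\iota/4$ with probability $1-\delta$. Adding $\iota/4$ and rounding up to a multiple of $\iota/2$ gives a valid report.

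Suppose these events hold and the node accepts. Then $\ell_j-\phi\le3\theta+\iota$ at every candidate, and hence $\ell_j-\phi\le4\theta+4\iota\le5\theta$ on $\cX$ for every $j$. So the reply is legal. As long as all replies are legal, the analysis of Section~\ref{sec:sample} applies, and there are $\tO(md^2)$ exchanges. Each leader aborts, and tells the others, if its own exchanges exceed this budget or if a round number exceeds the bound for a legal run. A union bound with $\delta$ inverse polynomial in $md/\eps$ makes the failure probability inverse polynomial as well. The bounds on cost and queries below therefore hold on the event of success, and also in expectation.

An exchange uses $\tO(d\,(d/\theta^2+1/\iota^2))=\tO(d^5/\eps^2)$ queries, which gives the total number of queries. The cost follows from \eqref{eq:cost} with $\chi^2=2d$, by taking $r=\lfloor1/(d\sqrt\eps)\rfloor$, $r=0$, or a single cluster. \hfill$\square$

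\section{A matching lower bound}\label{sec:lower}
\subsection{Main Result: Lower Bound}
\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $d\ge8$, $\eps\in(0,1)$ and $\lambda=\log(d/\eps)$, and suppose that $\min\{D,1/\eps\}\ge\lambda^C$. Let $\cX$ be the unit ball. Then there is a connected graph of degree at most $6$ and diameter at most $D$, with $m\le1/\eps$ edges, on which the following holds. Every protocol that finds an $\eps$-solution with probability at least $2/3$ on all instances satisfying A.\ref{as:X}--A.\ref{as:g} has, on some instance, expected cost at least
\[
\frac m{\lambda^C}\cdot\min\Big\{d^2D,\ \frac{d^{3/2}}{\sqrt\eps},\ \frac d\eps\Big\}.
\]
This holds even if the constraints are public and each node knows its cost exactly.
\end{theorem}

The hard network is a cylinder. Regions that are far apart each encode a large unitary matrix, and solving \eqref{eq:main} amounts to solving a linear system in the product of these matrices. Notation from the earlier sections is reused here with new meanings.

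\subsection{Analysis}
\subsubsection{Preliminaries}
In a blackboard protocol, players with private inputs write bits on a public board. The board and the public coins determine who writes next, and they determine the output.

\begin{lemma}\label{lem:board}
There is $c>0$ such that the following holds for all large $k$. Let $J=2\lceil\log_2k\rceil$ players hold independent Haar unitary matrices $U_1,\dots,U_J$ on $\C^k$, one each. Put $W=U_J\cdots U_1$, $K_0=k\log k$ and $\rho_0=1-1/K_0$, and fix a unit vector $b$. A randomized blackboard protocol with at most $ck^2$ bits outputs a vector within $k^{-3}$ of $(I-\rho_0W)^{-1}b$ with probability less than $1/2$.
\end{lemma}

\begin{fact}[Block form of the schedule in \cite{SK78}]\label{fact:givens}
A unitary matrix with $w\times w$ square blocks of equal size is a product of $2w$ block-tridiagonal unitary matrices.
\end{fact}
Both statements are proved in Appendix~\ref{app:lower}.

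\subsubsection{Proof of Theorem \ref{thm:lower}}
By taking $C$ large we may assume that $\lambda$ is large. Exponents written $O(1)$ do not depend on $C$.

\paragraph{Parameters.} Let $q=\lfloor d/8\rfloor$ and $A=1/(\eps\lambda^4)$. If $q\ge A$, put $w=1$ and $K=A$. Otherwise put $w=\lfloor\min\{\sqrt{A/q},\,D/\lambda^2\}\rfloor$ and $K=qw$. Let $k=qw$ and $\rho=1-1/K$, and let $J$ be as in Lemma~\ref{lem:board}. Then
\[
\lambda^{C/2-3}\le K\le k\le e^\lambda,\qquad J\le4\lambda,\qquad wK\le A,\qquad\text{and either $w=1$ or $K=k$.}
\]
Moreover, $qK\ge\lambda^{-O(1)}\min\{d^2D,\,d^{3/2}/\sqrt\eps,\,d/\eps\}$. Suppose a correct protocol has expected cost at most $B$ on every instance. It suffices to show that $B\ge mqK/\lambda^{O(1)}$.

\paragraph{The network.} There are $N=3Jw$ columns, arranged cyclically, with $w$ nodes in each. Node $(t,i)$ is adjacent to $(t-1,i')$ when $|i-i'|\le1$. The degree is at most $6$, the diameter is at most $4Jw\le D$, and $m\le9Jw^2\le1/\eps$.

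We read the first $8q$ coordinates of a node's variable as four vectors $o,c_{-1},c_0,c_1\in\C^q$. The edge between $(t,i)$ and $(t-1,i+a)$ has the constraint
\[
\tfrac12\|c_a(t,i)-o(t-1,i+a)\|\le0 .
\]
Given block-tridiagonal matrices $G_t$ of norm at most $1$ and vectors $r_t\in\C^k$, node $(t,i)$ has the cost
\[
\tfrac12\Big\|o-\sum_aG_t[i,i+a]\,c_a-r_t[i]\Big\| ,
\]
where brackets select blocks. These functions are convex and $1$-Lipschitz.

\paragraph{Encoding a linear system.} Let $M=I-\rho W$. The law of $W$ is invariant under multiplication by $e^{\mathrm i\varphi}$, so $\E\|M^{-1}\|_F^2=k/(1-\rho^2)\le kK$. With probability $0.99$ we thus have $\|M^{-1}\|_F^2\le100kK$. Fix such matrices $U_j$. Fix also a public vector $r$ for which $y=M^{-1}r$ has norm at most $\sigma_0=\sqrt{w/(80\lambda)}$.

The players draw public independent Haar unitaries $O_0,\dots,O_{J-1}$, set $O_J=O_0$, and form $U_j'=O_jU_jO_{j-1}^*$. Divide the columns $1,\dots,N$ into $J$ consecutive sections of length $3w$. In section $j$, the first $2w$ matrices $G_t$ are the factors of $U_j'$ from Fact~\ref{fact:givens}, in the order in which they act. The other $w$ columns are \emph{wires} and have $G_t=I$, except that $G_N=\rho I$. Let $r_N=O_0r$, and let all other $r_t$ vanish.

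Put $H_t=G_t\cdots G_1O_0$ for $t<N$, and $H_N=O_0$. For $t<N$ in section $j$, the matrix $H_t$ is a unitary function of $U_j'$ times $O_{j-1}U_{j-1}\cdots U_1$. Since $U_j'$ is independent of $O_{j-1}$, each $H_t$ is Haar distributed.

A coordinate of a uniform unit vector in $\C^k$ has squared modulus above $20\lambda/k$ with probability at most $k^{-10}$. Apply this to the coordinates of $H_ty$, and to the coordinates of each column of $H_t^*$ in a basis of right singular vectors of $M^{-1}$. There are at most $2k^4$ such events. Let $\Pi_i$ be the projection on block $i$. With probability $0.99$, for all $t$ and $i$,
\begin{equation}\label{eq:deloc}
\|\Pi_iH_ty\|\le\tfrac12,\qquad\|M^{-1}H_t^*\Pi_i\|\le45K\sqrt{\lambda/w}.
\end{equation}
When $K=k$, the second bound follows from $\|M^{-1}H_t^*\Pi_i\|_F^2\le20\lambda\|M^{-1}\|_F^2/w$. When $w=1$, it follows from $\|M^{-1}\|\le K$.

Assume \eqref{eq:deloc}. Setting $o(t,\cdot)=H_ty$, with exact copies $c_a$, gives a feasible point of $\cX^n$ with cost zero. So $F^*=0$. In an $\eps$-solution, let $o_t$ be the stacked vectors $o$ of column $t$, and let $e_t=o_t-G_to_{t-1}-r_t$. The triangle inequality gives $\sum_{t,i}\|\Pi_ie_t\|\le2\eps m$. Unrolling once around the cylinder,
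\[
M(O_0^*o_N-y)=H_N^*e_N+\rho W\sum_{t<N}H_t^*e_t .
\]
Since $W$ is unitary and commutes with $M$, \eqref{eq:deloc} yields
\begin{equation}\label{eq:decode}
\|O_0^*o_N-y\|\le90\,\eps mK\sqrt{\lambda/w}=O(\eps\lambda^2wK)\,\sigma_0\le\sigma_0/100 .
\end{equation}

\paragraph{Simulation on a blackboard.} Choose $s\in[w]$ uniformly, and cut the edges that enter the $s$-th wire column of every section. The cylinder falls into $J$ pieces, and player $j$ knows all costs in the piece that encodes $U_j'$. Different values of $s$ cut disjoint sets of edges, so the expected charge on the cut is at most $B/w$.

Each player simulates its piece. To find the next round in which a message crosses the cut, each player computes when it would next send one if it received nothing, and announces whether this time is finite. The earliest such round $t$ is found by doubling and binary search with $O(J\log(2t))$ bits. The messages of that round are then written on the board with their edge labels. The expected length of this simulation is $\lambda^{O(1)}(B/w+1)$, and we abort at $100$ times this bound. Finally, a rounded copy of $o_N$ is written on the board.

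After rescaling, \eqref{eq:decode} gives the following subroutine. For public $r$ and $\sigma\ge\|M^{-1}r\|$, it uses $\lambda^{O(1)}(B/w+k)$ bits and publishes a vector within $\sigma/50$ of $M^{-1}r$ with probability at least $0.6$. Repeat it $O(\lambda)$ times, and select an output that is within $\sigma/25$ of more than half of the outputs. The error is then at most $\sigma/8$, except with probability $k^{-4}$.

\paragraph{Refinement.} Suppose a public vector $y'$ is within $\sigma$ of $M^{-1}r$. By passing a rounded vector from player to player, the players publish $r'$ within $\sigma/(4K)$ of $r-My'$. All norms and precisions that occur are polynomial in $k$, so this takes $\lambda^{O(1)}k$ bits. They apply the subroutine to $r'$ with the bound $2\sigma$ and add the result to $y'$. The new error is at most $\sigma/2$. Thus $O(\lambda)$ calls apply $M^{-1}$ to a vector of polynomial norm with error $k^{-6}$.

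Put $\alpha=1-\rho/\rho_0$. The map $x\mapsto M^{-1}\big((\rho/\rho_0)b+\alpha x\big)$ has the fixed point $(I-\rho_0W)^{-1}b$. Its Lipschitz constant is at most
\[
\alpha K=1-\frac{\rho K}{\rho_0K_0}\le1-\frac K{2K_0}.
\]
So $O(\lambda K_0/K)$ approximate applications reach the fixed point within $k^{-3}$. If the players stop whenever a norm bound is exceeded, they use at most $\lambda^{O(1)}(k/K)(B/w+k)$ bits. They succeed with probability $0.99-o(1)$, so Lemma~\ref{lem:board} gives
\[
\lambda^{O(1)}\,\frac kK\Big(\frac Bw+k\Big)\ge ck^2 .
\]
Since $K\ge\lambda^{C/2-3}$, for large $C$ this forces $B\ge wkK/\lambda^{O(1)}$. Finally $wk=qw^2\ge qm/(9J)$, so $B\ge mqK/\lambda^{O(1)}$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{KSR17} A. Koppel, B. M. Sadler, and A. Ribeiro, ``Proximity without consensus in online multiagent optimization,'' {\it IEEE Trans. Signal Process.}, vol. 65, 2017.
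\bibitem{CB20} X. Cao and T. Ba\c{s}ar, ``Decentralized multi-agent stochastic optimization with pairwise constraints and quantized communications,'' {\it IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{SCDB21} N. Singh, X. Cao, S. Diggavi, and T. Ba\c{s}ar, ``Decentralized multi-task stochastic optimization with compressed communications,'' arXiv:2112.12373, 2021.
\bibitem{N05} Y. Nesterov, ``Smooth minimization of non-smooth functions,'' {\it Math. Program.}, vol. 103, 2005.
\bibitem{LLZ20} G. Lan, S. Lee, and Y. Zhou, ``Communication-efficient algorithms for decentralized and stochastic optimization,'' {\it Math. Program.}, vol. 180, 2020.
\bibitem{SBBLM19} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal convergence rates for convex distributed optimization in networks,'' {\it J. Mach. Learn. Res.}, vol. 20, 2019.
\bibitem{TL87} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' {\it J. Complexity}, vol. 3, 1987.
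\bibitem{DJLPY22} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, ``Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity,'' arXiv:2208.03811, 2022.
\bibitem{GLPSWY24} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' in {\it Proc. STOC}, 2024.
\bibitem{AS15} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in {\it Proc. NeurIPS}, 2015.
\bibitem{YRKDGK24} D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, ``Decentralized optimization with coupled constraints,'' arXiv:2407.02020, 2024.
\bibitem{T26} A. Tyurin, ``Optimality in decentralized optimization under bandwidth constraints,'' arXiv:2603.20735, 2026.
\bibitem{VWW20} S. S. Vempala, R. Wang, and D. P. Woodruff, ``The communication complexity of optimization,'' in {\it Proc. SODA}, 2020.
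\bibitem{DPPPR24} F. Dufoulon, S. Pai, G. Pandurangan, S. V. Pemmaraju, and P. Robinson, ``The message complexity of distributed graph optimization,'' arXiv:2311.14811, 2023.
\bibitem{B76} E. M. Bronshtein, ``$\eps$-entropy of convex sets and functions,'' {\it Siberian Math. J.}, vol. 17, 1976.
\bibitem{BE15} S. Bubeck and R. Eldan, ``The entropic barrier: a simple and optimal universal self-concordant barrier,'' in {\it Proc. COLT}, 2015.
\bibitem{L16} G. Lan, ``Gradient sliding for composite optimization,'' {\it Math. Program.}, vol. 159, 2016.
\bibitem{GPW17} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' in {\it Proc. FOCS}, 2017.
\bibitem{CRR14} A. Chattopadhyay, J. Radhakrishnan, and A. Rudra, ``Topology matters in communication,'' in {\it Proc. FOCS}, 2014.
\bibitem{GV19} W. T. Gowers and E. Viola, ``Interleaved group products,'' {\it SIAM J. Comput.}, vol. 48, 2019.
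\bibitem{BHSW20} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in {\it Proc. COLT}, 2020.
\bibitem{DEM26} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.
\bibitem{A85} B. Awerbuch, ``Complexity of network synchronization,'' {\it J. ACM}, vol. 32, 1985.
\bibitem{LV07} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' {\it Random Structures \& Algorithms}, vol. 30, 2007.
\bibitem{S17} O. Shamir, ``An optimal algorithm for bandit and zero-order convex optimization with two-point feedback,'' {\it J. Mach. Learn. Res.}, vol. 18, 2017.
\bibitem{SK78} A. H. Sameh and D. J. Kuck, ``On stable parallel linear system solvers,'' {\it J. ACM}, vol. 25, 1978.
\end{thebibliography}

\appendix
\section{Deferred Proofs for Section \ref{sec:sample}}\label{app:upper}

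\begin{proof}[Proof of Fact \ref{fact:cluster}]
If $r<\log(2m)$, use single nodes as clusters. Otherwise pick a leader in the remaining graph, and let $a_j$ be one plus the number of edges inside its ball of radius $j$ in that graph. Some $j<r$ satisfies $a_{j+1}\le(m+1)^{1/r}a_j$. Remove the ball of radius $j$ as a cluster, which cuts at most $a_{j+1}-a_j$ edges, and repeat. In total at most $((m+1)^{1/r}-1)(n+m)=O(m\log(2m)/r)$ edges are cut.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:model}]
The function $h_a$ is concave, so $\nu$ is log-concave. Since $y$ lies in the unit ball, $V$ is $1$-Lipschitz, $\sigma(v)\le\|v\|$, and $\ell$ is $2$-Lipschitz. We establish three estimates.

\emph{$V$ is not much below $\phi$.} Let $y_0$ be a subgradient of $\phi$ at $z\in\cZ$ with $\|y_0\|\le1$. Every report has $\bar\phi\ge\phi(p)$, so $h_z(y_0)\ge\phi(z)$. The diameter of $\cZ$ is less than $3$, so $h_z$ is $3$-Lipschitz. The ball of radius $\theta$ around $(1-\theta)y_0$ lies in the unit ball, has relative volume $\theta^q$, and is within $2\theta$ of $y_0$. Therefore
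\begin{equation}\label{eq:Vlow}
V(z)\ge\phi(z)-6\theta-q\theta\log(1/\theta).
\end{equation}

\emph{A report in line 5 lowers $V(a)$ by $\theta/5$.} Let $\ell(p)>\bar\phi+3\theta$, and consider
\[
H=\{y:\ \ip{y-\bar y}{p-a}\ge\sigma(p-a)/10\}.
\]
By Fact~\ref{fact:lc}, $\nu(H)\ge1/e-1/10>1/4$. If $p=a$, then $H$ is the whole space. For $y\in H$, the updated function $h_a'$ satisfies
\[
h_a'(y)\le\bar\phi-\ip y{p-a}\le\bar\phi-\ell(p)+V(a)<V(a)-3\theta .
\]
Outside $H$ we have $h_a'\le h_a$. So the updated potential obeys
\[
e^{V'(a)/\theta}\le\big(\tfrac34+e^{-3}\big)e^{V(a)/\theta}\le e^{-1/5}e^{V(a)/\theta}.
\]
Together with \eqref{eq:Vlow}, this shows that every refresh terminates.

\emph{Near the anchor, $\ell$ lies above $V$.} For $Y$ as in Fact~\ref{fact:lc} we have $\E|Y|^j\le e\cdot j!$. Hence $\E e^{sY}\le1+es^2/(1-s)\le e^{3s^2}$ for $0\le s\le1/60$. Also $V(z)-V(a)=\theta\log\E_\nu e^{\ip y{z-a}/\theta}$. If $s=\sigma(z-a)/\theta\le1/(60\chi)$, it follows that
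\begin{equation}\label{eq:friction}
\ell(z)-V(z)\ge\theta\Big(\frac s{10\chi}-3s^2\Big)\ge\frac{\theta s}{20\chi}.
\end{equation}

Claim (i) is the condition for accepting. After $z^k$ is processed the model is not stale there, because a refresh leaves $\sigma(z^k-a)\le\iota$. So (ii) follows from \eqref{eq:friction} and \eqref{eq:Vlow}.

For (iii), suppose that a refresh takes place at $z=z^{k+1}$; otherwise there is nothing to prove. Just before it, $1/(120\chi)\le s\le1/(60\chi)$ by the bound on the step length. So \eqref{eq:friction} gives $V(z)\le\ell^k(z)-\theta/(2400\chi^2)$. The refresh adds $N^{k+1}-1$ reports, and its anchor is within $\iota$ of $z$. Thus
\[
\ell^{k+1}(z)\le V(z)+3\iota-(N^{k+1}-1)\theta/5\le\ell^k(z)-\kappa N^{k+1},
\]
because $1/2400-3\cdot10^{-5}>1/3000$. The first refresh starts from $V(a)=\bar\phi\le\phi(z^0)+2\iota$. It therefore ends with
\[
\ell^0(z^0)\le\phi(z^0)+4\iota-(N^0-1)\theta/5\le\phi(z^0)+\theta-\kappa N^0.\qedhere
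\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inner}]
Write $v=v^{(t)}$, $\Delta=\Delta_t$ and $\delta^k=z^{k+1}-z^k$. Sums run over $0\le k<M$. Let $L^k$ be the total model after $z^k$ is processed, and put
\[
\psi^k=L^k(z^k)+\ip s{z^k},\qquad\psi^*=L^*+\ip s{x^*}.
\]
The optimality condition for line 5 says that, for all $x\in\cX^n$,
\[
L^k(z^{k+1})+\ip s{z^{k+1}}\le L^k(x)+\ip sx+\ip{v-M\delta^k}{z^{k+1}-x}_\omega .
\]
Take $x=z^k$ and $x=x^*$, and apply Lemma~\ref{lem:model}(i) and (iii) to each of the at most $3m$ internal terms. If $N^{k+1}$ now denotes the total number of exchanges at $z^{k+1}$, then
\begin{align}
\psi^{k+1}-\psi^k+\kappa N^{k+1}&\le\ip{v-M\delta^k}{\delta^k}_\omega,\label{eq:A}\\
\psi^{k+1}-\psi^*&\le\ip{v-M\delta^k}{z^{k+1}-x^*}_\omega.\label{eq:B}
\end{align}
Summing \eqref{eq:A} gives
\begin{equation}\label{eq:Asum}
\psi^M-\psi^0+\kappa N_t\le\ip v\Delta_\omega-M\sum_k\|\delta^k\|_\omega^2 .
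\end{equation}
Since $M\sum_k\|\delta^k\|_\omega^2\ge\|\Delta\|_\omega^2$, this proves \eqref{eq:in1}.

Next we use three identities:
\begin{gather*}
M(\psi^M-\psi^*)=\sum_k\big[(\psi^{k+1}-\psi^*)+k(\psi^{k+1}-\psi^k)\big],\qquad\sum_k(z^{k+1}+k\delta^k)=Mz^M,\\
\sum_k\ip{\delta^k}{z^{k+1}-x^*}_\omega=\ip\Delta{z^M-x^*}_\omega-\tfrac12\|\Delta\|_\omega^2+\tfrac12\sum_k\|\delta^k\|_\omega^2 .
\end{gather*}
Inserting \eqref{eq:A} and \eqref{eq:B} in the first and simplifying by the other two, we get
\begin{equation}\label{eq:Bsum}
\psi^M-\psi^*\le\ip{v-\Delta}{z^M-x^*}_\omega+\tfrac12\|\Delta\|_\omega^2-\sum_k(k+\tfrac12)\|\delta^k\|_\omega^2 .
\end{equation}
Combine \eqref{eq:Asum} and \eqref{eq:Bsum} with weights $1-\tau$ and $\tau$. Since $b_{t+1}=(1-\tau)\Delta+\tau(z^M-x^*)$,
\[
\psi^M-(1-\tau)\psi^0-\tau\psi^*\le\ip{v-\Delta}{b_{t+1}}_\omega+\bar a\|\Delta\|_\omega^2-\sum_ka_k\|\delta^k\|_\omega^2,
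\]
where $\bar a=1-\tau/2$ and $a_k=(1-\tau)M+\tau(k+\frac12)$. The numbers $a_k/M$ are placed symmetrically around $\bar a$, within distance $\tau/2$. Pairing $k$ with $M-1-k$ shows that $\sum_k1/a_k\le\bar a/(\bar a^2-\tau^2/4)$. By the Cauchy--Schwarz inequality,
\[
\sum_ka_k\|\delta^k\|_\omega^2\ge\frac{\|\Delta\|_\omega^2}{\sum_k1/a_k}\ge\Big(\bar a-\frac{\tau^2}2\Big)\|\Delta\|_\omega^2 .
\]
This proves \eqref{eq:in2}.
\end{proof}

\section{Deferred Proofs for Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Fact \ref{fact:givens}]
For $i>j$, eliminate block $(i,j)$ at time $w-i+2j-1$ by a unitary acting on block rows $i-1$ and $i$. At that time both rows already vanish in the block columns before $j$, so no zero is destroyed. Operations with equal times act on disjoint pairs of rows, and hence form one block-tridiagonal unitary. After fewer than $2w$ time steps the matrix is block upper triangular and unitary, so it is block diagonal. Invert the operations and pad with identity matrices.
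\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:board}]
Fix the coins, so that the protocol is deterministic with at most $ck^2$ bits. Write $\rho=\rho_0$, and let $\Pi_Y$ denote the orthogonal projection on a subspace $Y$. We add a referee, who sees all matrices and makes public announcements between the players' bits. The players ignore them. Steps 1--3 show that few matrix--vector products are announced, and that they keep the unexplored part of $W$ well mixed. Steps 4--5 show that so few products cannot contain the solution. We choose a small constant $\gamma\le1/512$ first, and then $c$.

\smallskip\noindent\emph{Step 1: light matrices and splits.}
The \emph{record} consists of the board and the announcements. Each of its items will be a function of the earlier record and a single matrix. Given the record, the matrices are therefore independent.

Let $\eta_j$ be Haar measure conditioned on the announced products $U_jv$ and $U_j^*v$. These products determine $U_j$ on a subspace, whose dimension will never exceed $\gamma k$. Let $\widetilde U_j$ be the restriction of $U_j$ to the orthogonal complement. Under $\eta_j$ it is a Haar unitary between two known spaces. Given the record, the law of $U_j$ is $\eta_j$ conditioned on a set $\cA_j$. Its relative entropy with respect to $\eta_j$ is the \emph{deficiency} $-\log\eta_j(\cA_j)\ge0$.

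A bit of the protocol raises the expected deficiency by at most $\log2$. By the chain rule, announcing a product with a public vector lowers the expected deficiency by the relative entropy of the answer, which is nonnegative.

A \emph{test} is an event of the form $\|\Pi_Y\widetilde U_jv\|>1/8$ or $\|\Pi_Y\widetilde U_j^*v\|>1/8$. Here $v$ is a unit vector in the domain and $Y$ is a subspace of the range with $\dim Y\le k/512$. Under $\eta_j$ this norm has mean at most $1/16$. By concentration on the sphere, a test has $\eta_j$-probability at most $e^{-2\beta k}$, for an absolute constant $\beta>0$. Call $U_j$ \emph{light} if every test has probability at most $e^{-\beta k}$ given the record.

The referee \emph{splits} $U_j$ as follows. If $U_j$ is light, the split ends. Otherwise the referee picks a test of probability above $e^{-\beta k}$ and announces whether it holds. If it fails, this is repeated. If it holds, the referee announces the tested product and the split ends; we call this a \emph{birth}. Tests can be taken from a countable dense family, so all choices are measurable. A split ends almost surely.

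Let $p_i$ be the probability of reaching the $i$-th repetition. Reaching it raises the deficiency by $\log(1/p_i)$, and
\[
\sum_i(p_i-p_{i+1})\log(1/p_i)\le\int_0^1\log(1/p)\,dp=1 .
\]
A successful test adds at most $\beta k$ more. The product announced after it lies in a set of $\eta_j$-probability at most $e^{-2\beta k}$, so it removes at least $2\beta k$ in expectation. Hence a split changes the expected deficiency by at most $1-\beta k\Pr(\text{birth})$.

\smallskip\noindent\emph{Step 2: the referee.}
Write $W=W_2W_1$, where each \emph{half} is a product of $J/2$ of the matrices. A \emph{trajectory} of a half is a list of $J/2+1$ vectors, each mapped to the next by the corresponding matrix. A trajectory can be announced one product at a time, starting from a public vector in any position. The announced trajectories of a half span its \emph{middle space} at the position between $W_1$ and $W_2$.

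A matrix is marked when its player writes a bit or when one of its products is announced. To \emph{clean} a half, the referee repeatedly splits a marked matrix in it, until none is left. If the split ends with a light matrix, the mark is removed. If it ends with a birth, the new product is extended to a full trajectory of that half.

Initially all matrices are light. After each bit, the referee cleans the writer's half. Then, as long as one middle space strictly contains the other, the referee makes a \emph{pass}. This means taking an orthonormal basis of the difference and announcing its trajectories through the half with the smaller middle space. That half is then cleaned. Announcements about one half do not affect the law of the other. So at the start of a pass, all matrices in the half being crossed are light.

We stop and declare an \emph{overflow} if the number $Q$ of births reaches $\lfloor\gamma k\rfloor$. There are at most $Q$ passes, and so at most $ck^2+JQ$ splits. The total deficiency starts at zero and stays nonnegative. By Step 1,
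\[
\beta k\,\E Q\le2ck^2+J\,\E Q .
\]
For large $k$ this gives $\E Q\le4ck/\beta$. If $c$ is small compared with $\beta\gamma$, an overflow has probability at most $0.1$.

Let $S$ be the space of inputs whose trajectories are known through both halves. Suppose the protocol ends without overflow and outputs $\hat x$. If $\hat x\notin S$, the referee announces the trajectory of $\Pi_{S^\perp}\hat x$ through the first half and makes one last pass. Now $\hat x\in S$. The dimensions of all passes add up to at most $\gamma k$.

\smallskip\noindent\emph{Step 3: a light half mixes.}
Suppose all matrices of a half are light, and let $\widetilde W$ be the product of their restrictions, or its adjoint. We claim that, given the record, for all unit vectors $u,v$ and all subspaces $Y,Z$ of dimension at most $\gamma k$,
\begin{equation}\label{eq:mix}
\|\E\widetilde W\|\le\frac1k,\qquad\E|u^*\widetilde Wv|^2\le\frac{C_1}k,\qquad\Pr\big(\|\Pi_Y\widetilde W\Pi_Z\|>\tfrac12\big)\le e^{-\beta k/2},
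\end{equation}
where $C_1=1025$.

For a light factor $\widetilde U$, tests with $\dim Y=1$ give $\|\E\widetilde U\|\le1/8+e^{-\beta k}\le1/2$. There are $J/2\ge\log_2k$ independent factors, which proves the first bound.

For the second, let $X$ be positive semidefinite with trace $1$. Let $Y$ be spanned by its eigenvectors with eigenvalues above $512/k$. Then $\dim Y\le k/512$ and $X\preceq(512/k)I+\|X\|\Pi_Y$. Lightness gives $\E\|\Pi_Y\widetilde U^*u\|^2\le1/2$, and so
\[
\|\E\,\widetilde UX\widetilde U^*\|\le512/k+\|X\|/2 .
\]
Iterating this from $X=vv^*$ gives the second bound.

For the third, condition on all factors except the one that acts first. This replaces $Y$ by another fixed subspace. Apply lightness to a $\frac12$-net of the unit sphere of $Z$, which has at most $25^{\gamma k}$ points. The failure probability is at most $25^{\gamma k}e^{-\beta k}\le e^{-\beta k/2}$ for small $\gamma$.

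\smallskip\noindent\emph{Step 4: a quantity that barely moves.}
Define
\[
A=\rho W\Pi_S,\qquad R=(I-A)^{-1},\qquad h=2\,\mathrm{Re}(b^*Rb)-1 .
\]
These are determined by the record and change only during passes. Initially $h=1$. Since $ARb=Rb-b$, we have $h=\|Rb\|^2-\|ARb\|^2$, and the same holds for the adjoints. As $A^*=\rho W^*\Pi_{WS}$, we obtain
\begin{equation}\label{eq:flux}
\|\Pi_{S^\perp}Rb\|^2\le h,\qquad\|\Pi_{(WS)^\perp}R^*b\|^2\le h,\qquad\|\Pi_{S^\perp}R\,\Pi_{(WS)^\perp}\|\le1 .
\end{equation}
For the last bound, let $y\perp WS$ and $x=Ry$. Then $x=y+Ax$ is an orthogonal sum, so $\|x\|^2\le\|y\|^2+\|\Pi_Sx\|^2$.

Consider a pass of dimension $s$ through the second half. It adds to $S$ the columns of a known $k\times s$ isometry $V$, which are orthogonal to $S$. It reveals $WV=\widetilde WW_1V$, where $W_1V$ is known, and the columns of $WV$ are orthogonal to $WS$. Put
\[
u=\Pi_{(WS)^\perp}R^*b,\qquad v=V^*Rb,\qquad X=\rho\,\big(V^*R\,\Pi_{(WS)^\perp}\big)\,WV .
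\]
By \eqref{eq:flux}, $\|u\|^2\le h$ and $\|v\|^2\le h$, and the matrix in parentheses is a known contraction of rank at most $s$. Call the pass \emph{good} if $\|X\|\le1/2$. By \eqref{eq:mix}, this fails with probability at most $e^{-\beta k/2}$.

The pass adds $\rho WVV^*$ to $A$. By the Woodbury identity, a good pass changes $b^*Rb$ by $\xi+\xi'$, where
\[
\xi=\rho\,u^*WVv,\qquad\xi'=\rho\,u^*WV(I-X)^{-1}Xv .
\]
Set $\xi'=0$ if the pass is not good. In either case $|\xi'|\le2\|V^*W^*u\|\,\|Xv\|$. By \eqref{eq:mix}, applied to each of $s$ coordinates, both norms have second moment at most $C_1sh/k$. So, given the record before the pass,
\begin{equation}\label{eq:incr}
|\E\xi|\le\frac hk,\qquad\E|\xi|^2\le\frac{C_1h^2}k,\qquad\E|\xi'|\le\frac{2C_1sh}k .
\end{equation}
For a pass through the first half, apply the same argument to $W^*$ and the subspace $WS$. This replaces $R$ by $R^*$ and leaves $h$ unchanged.

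Count a pass only if $h$ has stayed in $[\frac12,\frac32]$ before it. Over the counted passes, \eqref{eq:incr} gives three bounds:
\begin{itemize}
\item the conditional means of $\xi$ add up to at most $2\gamma$ in modulus;
\item the centered values of $\xi$ form a martingale with second moment at most $4C_1\gamma$;
\item the expected sum of $|\xi'|$ is at most $4C_1\gamma$.
\end{itemize}
Choose $\gamma$ small and $k$ large. With probability at least $0.9$, all counted passes are then good, and their total effect on $h$ is less than $1/2$. In that event $h$ never leaves $[\frac12,\frac32]$, since the pass at which it first left would be the last counted one. Hence, with probability at least $0.8$, there is no overflow and the final value of $h$ is at least $1/2$.

\smallskip\noindent\emph{Step 5: success makes $h$ small.}
Let $x=(I-\rho W)^{-1}b$, and suppose that there is no overflow and $\|\hat x-x\|\le k^{-3}$. Since $\hat x\in S$, the vector $(I-A)\hat x=(I-\rho W)\hat x$ is within $2k^{-3}$ of $b$. As $\|R\|\le K_0$, it follows that $\|Rb-x\|=o(1)$. So $h=h_*+o(1)$, where
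\[
h_*=2\,\mathrm{Re}(b^*x)-1=\sum_{l=1}^k|\psi_l^*b|^2\,\frac{1-\rho^2}{|1-\rho e^{\mathrm i\varphi_l}|^2},
\]
and $e^{\mathrm i\varphi_l},\psi_l$ are the eigenvalues and orthonormal eigenvectors of $W$.

Multiplying $W$ by an independent uniform phase preserves its law, and makes each $\varphi_l$ uniform on $[-\pi,\pi]$ given the eigenvectors. Let $\delta=1/(k\sqrt{\log k})$. The probability that some $|\varphi_l|<\delta$ is at most $k\delta=o(1)$. The remaining eigenvalues contribute to $h_*$, in expectation, at most
\[
O\Big(\int_\delta^\pi\frac{d\varphi}{K_0\varphi^2}\Big)=O\Big(\frac1{K_0\delta}\Big)=o(1).
\]
Thus $h_*\to0$ in probability. By Step 4, the protocol succeeds with probability at most $0.2+o(1)$.
\end{proof}

\end{document}
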